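# Quasi-Stochastic Approximation without Smoothness: Exact Conditions for the Optimal Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-stochastic approximation (QSA) is the Robbins–Monro algorithm driven by a deterministic probing signal. Its error is known to be $O(1/t)$ for linear models, and for smooth models with smooth solutions to Poisson's equation, when the gain exceeds a threshold set by the Jacobian at the root. This paper removes the smoothness assumptions. For Lipschitz vector fields, under the hypotheses previously used to prove convergence alone, the gain $g/(1+t)$ guarantees the rate $1/t$ if and only if $g\lambda^*>1$, where $\lambda^*$ is the stability exponent of the mean flow. No estimator has a faster rate throughout this class, and a self-tuning gain attains $1/t$ whenever $\lambda^*>0$. The scaled error couples with the integrated noise plus an offset, which follows a nonlinear ODE in logarithmic time. Every Lipschitz dynamical system on a ball arises in this way, so the asymptotic covariance need not exist.

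The rate bound extends to discrete time and to discontinuous vector fields. Applications include subgradient methods driven by low-discrepancy sequences, and Q-learning with several optimal policies.

## I. Introduction and Proposed Framework

Many algorithms in optimization and reinforcement learning seek a root $\theta^*\in\mathbb R^d$ of a vector field $\bar f$ that is available only through noisy evaluations [1]. In quasi-stochastic approximation the noise is a deterministic probing signal $\xi$, and

$$\bar f(\theta)=\lim_{T\to\infty}\frac1T\int_0^T f(\theta,\xi(t))\,dt. \tag{1}$$

The algorithm is the ODE

$$\tfrac{d}{dt}\theta(t)=a(t)f(\theta(t),\xi(t)). \tag{2}$$

It is analyzed by comparison with the *mean flow* $\varphi_v$, which is the flow of $\bar f$.

Bernstein, Chen, Colombino, Dall'Anese, Mehta and Meyn [2] proved convergence of (2) for Lipschitz vector fields. Their main theorem concerns the special case $f(\theta,\xi)=A\theta+\xi$ with $a(t)=1/(1+t)$. It states that if $I+A$ is Hurwitz, and $\xi$ and its first two integrals are bounded, then

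$$(1+t)(\theta(t)-\theta^*)=\xi^I(t)+O(t^{-\delta}),\qquad \xi^I(t):=\int_0^t f(\theta^*,\xi(r))\,dr. \tag{3}$$

Here $\delta$ is any number in $(0,1]$ below the stability margin of $I+A$. Later nonlinear extensions [3]–[6] differentiate both $f$ and the solution to Poisson's equation with respect to $\theta$. This excludes the minimum in Q-learning, the absolute value in a regularizer, and the indicator in quantile estimation.

The framework proposed here uses no Jacobian. Its place is taken by the *stability exponent* $\lambda^*$. This is the supremum of the $\lambda>0$ for which there are $M<\infty$ and $r_0>0$ with

$$\|\varphi_v(x)-\theta^*\|\le Me^{-\lambda v}\|x-\theta^*\|,\qquad v\ge0,\quad \|x-\theta^*\|\le r_0. \tag{4}$$

We set $\lambda^*=0$ if there is no such $\lambda$. When $\bar f$ has a Jacobian $A$ at $\theta^*$, the condition $g\lambda^*>1$ says that $I+gA$ is Hurwitz.

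### A. Contributions

*a) Analysis:* There are four main conclusions.

1. **An exact threshold.** Fix a Lipschitz mean field and the gain $g/(1+t)$. The rate $1/t$ holds for every model satisfying the convergence hypotheses of [2] if and only if $g\lambda^*>1$ (Theorem 4.1). No estimator achieves $o(1/t)$ for all such models (Proposition 4.3).

2. **The optimal rate without tuning.** A gain computed from the trajectory gives the rate $1/t$ whenever $\lambda^*>0$ (Theorem 4.4). It needs no information about the model.

3. **Discontinuous fields.** If the probing signal integrates $f(\theta,\cdot)$ with error $b(t)/t$, then QSA finds the root with error $O(b(t)/t)$ (Theorem 4.5). The field need only be Lipschitz in a time-averaged sense, and for subgradients this follows from the other hypotheses.

4. **Nonsmooth coupling.** For directionally differentiable $f$,
$$\theta(t)-\theta^*=a(t)[\xi^I(t)+y(t)],$$
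where $y$ is bounded and tracks an explicit nonlinear ODE (Theorem 4.7). The limit set of $y$ can be a cycle or a chaotic attractor, even with one probing frequency and a linear mean field (Theorem 4.11).

*b) Applications:* Recursions driven by Halton points in $[0,1]^m$ inherit the quadrature rate $(\log n)^m/n$, with no additional logarithm. For Q-learning with periodic exploration, the error is identified up to $O(t^{-1-\delta})$ without assuming a unique optimal policy.

### B. Literature review

Rates for linear QSA were obtained in [7] and [2]. The closest earlier result is due to Chen, Devraj, Bernstein and Meyn [3]; see also [4, Ch. 4]. They prove the rate $1/t$ and coupling with a constant offset when $I+gA$ is Hurwitz. They assume that $f$ has a Lipschitz Jacobian, that Poisson's equation has a solution with a Lipschitz Jacobian in $\theta$, and that a further signal built from this solution has bounded partial integrals. None of these three conditions is used here. They also show that Polyak–Ruppert averaging does not in general give the rate $1/t$ without tuning. Theorem 4.4 supplies a method that does.

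Lauand and Meyn [5] obtain errors $O(t^{-2+\delta})$ by filtering, and treat constant gains in [6]. Their results require smooth solutions to several Poisson equations. We do not improve their rate in that smaller class. Proposition 4.3 shows that it cannot extend to the class studied here.

Low-discrepancy sequences were introduced into stochastic approximation by Lapeyre, Pagès and Sab [8], in one dimension. Laruelle and Pagès [9] prove multidimensional convergence under a pathwise Lyapunov condition. Lu, Meng and De Sa [10] convert bounds on windowed gradient errors into fast rates for smooth gradient descent, including quasi-Monte Carlo sampling. Necessary and sufficient conditions on an additive noise sequence for a prescribed rate appear in [11]. Directional derivatives are used in [12] to describe the scaled error of nonsmooth contractive algorithms with random noise and constant gain.

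Several proof ideas are classical. Comparison with the mean flow on windows is the ODE method [13], and window estimates proportional to the state are used to prove exponential stability in [14]. The converse in Theorem 4.1 is a nonlinear relative of Perron's theorem [15]. The tracking property in Theorem 4.7 is that of an asymptotic pseudotrajectory [16]. Data-dependent gains go back to Kesten [17], and the proof of Theorem 4.4 follows the pattern of high-gain adaptive control [18].

*Organization:* Sections II and III describe applications. Section IV contains the general theory, with the longer proofs deferred to the Appendix. Section V lists remaining questions.

## II. Motivational Application Examples

The assumptions cited in this section and the next are stated in Section IV.

### A. Quasi Monte-Carlo

Let $\{\xi_n\}$ be the Halton sequence in $[0,1]^m$, and consider

$$\theta_{n+1}=\theta_n+\frac{g}{n+1}f(\theta_n,\xi_n). \tag{5}$$

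The first $n$ points have star discrepancy $O((\log n)^m/n)$. By the Koksma–Hlawka inequality, the quadrature error of a function is at most this discrepancy times its Hardy–Krause variation [19].

Suppose that the supremum and variation of each component of $f(\theta,\cdot)$ are $O(1+\|\theta\|)$. Then (B1) holds with $b(t)=C\log^m(e^m+t)$. Suppose also that $f$ is either Lipschitz in $\theta$ or the negative subgradient of a convex loss. If (A1) holds and $g\lambda^*>1$, then Theorem 4.5 and Lemma 4.6 give

$$\|\theta_n-\theta^*\|=O\big((\log n)^m/n\big)$$

for every bounded trajectory.

For example, let $q$ be the quantile function of a law on a compact interval, with density between constants $p_->0$ and $p_+<\infty$. For $\alpha\in(0,1)$, the choice $f(\theta,z)=\alpha-\mathbf 1\{q(z)\le\theta\}$ estimates the $\alpha$-quantile. It is a negative subgradient of $(\theta-q(z))^+-\alpha\theta$, its variation in $z$ is at most one, and $\lambda^*\ge p_-$. The iterates are bounded because the steps are bounded and point inward outside the interval. The error is therefore $O(n^{-1}\log n)$ when $gp_->1$. The density need not be continuous.

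### B. Gradient-Free Optimization

To minimize $J$ from its values, one may use a bounded periodic signal $\xi$ and

$$f(\theta,z)=-\frac{z}{2\epsilon}\,[J(\theta+\epsilon z)-J(\theta-\epsilon z)].$$

Let $J$ be the sum of a Lipschitz function and a function with Lipschitz gradient, as in $\ell_1$-regularized least squares. Then (A3) and (A4) hold, although $f$ need not be differentiable. If the mean flow satisfies (A1), (A2) and $\lambda^*>0$, the gain of Theorem 4.4 gives convergence to its equilibrium at rate $1/t$. As usual for fixed $\epsilon$, this equilibrium may differ from the minimizer of $J$.

## III. QSA for Reinforcement Learning

Let $\mathcal I$ be a finite set of state–action pairs, and let $\mathcal I(x)$ be the pairs with state $x$. The signal $\xi(t)=(i,x)$ records a pair and its successor state. It is assumed periodic and piecewise constant, as when a fixed data set is replayed cyclically. With costs $c_i$ and discount factor $\gamma\in(0,1)$, Q-learning is (2) with

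$$f(\theta,(i,x))=\Big[c_i+\gamma\min_{j\in\mathcal I(x)}\theta_j-\theta_i\Big]e_i .$$

The root $\theta^*$ is the Q-function of the empirical transition law, which is the true Q-function for a deterministic system. If a successor state has two optimal actions, $f$ is not differentiable at $\theta^*$.

Let $p_i>0$ be the fraction of time spent at pair $i$, and set $\mu=(1-\gamma)\min_ip_i$.

**Proposition 3.1.** *Let $a(t)=g/(1+t)$ with $g\mu>1$. There is a vector $y^*$ such that, for every initial condition and every $\delta\in(0,1]$ with $\delta<g\mu-1$,*

$$\theta(t)=\theta^*+a(t)[\xi^I(t)+y^*]+O(t^{-1-\delta}).$$

*Proof.* Consider a field with components $-q_iy_i+N_i(y)$, where $N_i$ is $\ell_i$-Lipschitz in the maximum norm and $q_i>\ell_i$. Its flow contracts that norm at rate $\min_i(q_i-\ell_i)$, as one sees by differentiating a largest coordinate of the difference of two solutions. In particular it has a unique equilibrium, which is globally exponentially stable.

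The field $\bar f$ has this form with $q_i=p_i$ and $\ell_i=\gamma p_i$. Hence (A1) holds, $\lambda^*\ge\mu$, and (A2) holds with a multiple of $\|\theta-\theta^*\|_\infty$. Assumption (A4) is clear, and periodicity gives (A3).

Now apply Proposition 4.10 with

$$F(v,(i,x))=\Big[\gamma\min_{j\in\mathcal I^*(x)}v_j-v_i\Big]e_i,$$

where $\mathcal I^*(x)$ contains the optimal pairs. The remainder in (15) vanishes for small $v$ and is $O(\|v\|)$ otherwise. The field $G_t$ in (16) is periodic and Lipschitz, so it satisfies (A3). Its mean has the form above with $q_i=p_i-1/g$ and $\ell_i=\gamma p_i$. Thus $\lambda_H\ge\mu-1/g$. ∎

## IV. Convergence Analysis

### A. Assumptions for convergence

The signal $\xi$ takes values in a closed set $\Xi\subset\mathbb R^m$. Both $f$ and $\xi$ are Borel. For each $\theta$, the function $f(\theta,\xi(\cdot))$ is locally bounded and the limit (1) exists. Solutions are locally absolutely continuous functions on $[0,\infty)$.

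- **(A1)** $\bar f$ is $L$-Lipschitz, and $\theta^*$ is a globally asymptotically stable equilibrium of the mean flow.
- **(A2)** There are a Lipschitz function $V\ge0$ and $c_0\ge1$ such that $V(\varphi_1(\theta))\le V(\theta)-\|\theta\|$ for $\|\theta\|>c_0$.
- **(A3)** For some $b_0>0$ and all $\theta$ and $T$,
$$\Big\|\int_0^T[f(\theta,\xi(t))-\bar f(\theta)]\,dt\Big\|\le b_0(1+\|\theta\|).$$
- **(A4)** $f(\cdot,z)$ is $L$-Lipschitz for every $z\in\Xi$.
- **(A5)** The gain is positive and non-increasing, $a(t)\to0$, and $u(t):=\int_0^ta(r)\,dr\to\infty$.

These are the hypotheses of the convergence theorem in [2], with (A2) slightly weakened. For periodic $\xi$, (A4) implies (A3). In the proofs we translate so that $\theta^*=0$, which changes only the constants.

For locally integrable $q$, Fubini's theorem gives

$$\int_s^ta(r)q(r)\,dr=\int_0^{a(s)}\Big(\int_s^{t_c}q(r)\,dr\Big)dc,\qquad t_c=\sup\{r\in[s,t]:a(r)>c\}. \tag{6}$$

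So an upper bound on the partial integrals of $q$, or on their norms, passes to the weighted integral with a factor $a(s)$.

### B. Rate of convergence

The first theorem is the main result.

**Theorem 4.1.** *Let $\bar f$ satisfy (A1) and (A2).*

*(i) Suppose that (A3)–(A5) hold, that $1/a$ is locally Lipschitz, and that $\frac{d}{dt}(1/a)\le\kappa<\lambda^*$ for almost all large $t$. Then, for every initial condition,*

$$\limsup_{t\to\infty}\frac{\|\theta(t)-\theta^*\|}{a(t)}\le C\,b_0(1+\|\theta^*\|),$$

*where $C$ depends only on $\bar f$, $L$ and $\kappa$. In particular, the gain $g/(1+t)$ gives the rate $1/t$ if $g\lambda^*>1$.*

*(ii) Suppose that $a(t)=g/(1+t)$ and $g\lambda^*\le1$. There are a bounded signal $\xi$ and a field $f$ with mean $\bar f$, satisfying (A3) and (A4), for which some solution has*

$$\limsup_{t\to\infty}t\|\theta(t)-\theta^*\|=\infty.$$

*The difference $f-\bar f$ can be taken affine in $\theta$.*

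The upper bound is proved by freezing $\theta$ on blocks whose length in the time scale $u$ is small but *fixed*. The cost of freezing is a small multiple of the current error, which the contraction of the mean flow absorbs. Only a fixed number of blocks is needed for each contraction, so the noise contributes $O(a)$.

We state this in a form that can be reused. Let $f_t(\theta)$ be a time-varying field, such as $f(\theta,\xi(t))$. Let $\omega_t(x,\varrho)$ be an upper bound, measurable in $t$, for

$$\sup_{\|x'-x\|\le\varrho}\|f_t(x')-f_t(x)\|.$$

Consider a solution of either

$$\tfrac{d}{dt}\theta(t)=a(t)f_t(\theta(t))\qquad\text{or}\qquad \tfrac{d}{dt}\theta(t)=a(t)f_t(\theta(\lfloor t\rfloor)). \tag{7}$$

A positive non-increasing function $\varepsilon$ tending to zero is an *envelope* for this solution if there are non-negative $\zeta_n\to0$ with the following property. For all large integers $n$, with $x=\theta(n)$, all $\varrho\ge0$, and all $t\ge n$ with $u(t)-u(n)\le1$,

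$$\Big\|\int_n^ta(r)[f_r(x)-\bar f(x)]\,dr\Big\|\le\varepsilon(n)+\zeta_n\|x\|, \tag{8}$$

$$\int_n^ta(r)\,\omega_r(x,\varrho)\,dr\le L\varrho\,[u(t)-u(n)]+\varepsilon(n)+\zeta_n(\|x\|+\varrho). \tag{9}$$

For an $L$-Lipschitz field, (9) is automatic.

**Lemma 4.2.** *Suppose that (A1) holds with $\theta^*=0$, that (A5) holds, and that a solution of (7) has envelope $\varepsilon$.*

*(i) Under (A2), the solution is bounded.*

*(ii) If it is bounded, it converges to $0$.*

*(iii) If it is bounded and $\varepsilon(t)e^{\kappa u(t)}$ is eventually non-decreasing for some $\kappa\in[0,\lambda^*)$, then $\limsup_t\|\theta(t)\|/\varepsilon(t)\le C$. The constant depends only on $\bar f$, $L$ and $\kappa$.*

The proof is in Appendix A.

*Proof of Theorem 4.1.* After translation, (A3) holds with constant $b_1=b_0(1+\|\theta^*\|)$. By (6), $\varepsilon=2b_1a$ is an envelope, with $\zeta_n=\varepsilon(n)$. For almost all large $t$,

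$$\tfrac{d}{dt}\log(ae^{\kappa u})=a\,\big[\kappa-\tfrac{d}{dt}(1/a)\big]\ge0 .$$

Lemma 4.2 gives (i). Part (ii) is proved in Appendix B. ∎

The same envelope shows that $\theta(t)\to\theta^*$ under (A1)–(A5) alone.

*Hölder continuity is not enough.* Fix $\alpha\in(0,1)$, take $a(t)=1/(1+t)$, and let

$$f_t(\theta)=\big(-2\theta_1+\cos t,\;\,-2\theta_2+\operatorname{sgn}(\theta_1)|\theta_1|^\alpha\sin t\big).$$

Then $\bar f(\theta)=-2\theta$ and (A3) holds. The first equation gives $(1+t)\theta_1(t)=\sin t+o(1)$. Consequently,

$$\tfrac{d}{dt}[(1+t)^2\theta_2(t)]=(1+t)^{1-\alpha}\big(|\sin t|^{1+\alpha}+o(1)\big),$$

and $\theta_2(t)$ has exact order $t^{-\alpha}$.

The next result shows that no filter or other change of algorithm can improve the rate under these assumptions.

**Proposition 4.3.** *Let $d=1$ and $f(\theta,z)=z-\theta$. For each $T$, let $\hat\theta(T)$ be any function of $\{\xi(t):t<T\}$. There is a bounded signal $\xi$ satisfying (A3) with $b_0=4/3$ such that*

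$$\limsup_{T\to\infty}T|\hat\theta(T)-\theta^*|\ge2/3.$$

*Proof.* Put $T_k=4^k$ and $m_0=0$. Let $\xi$ be the right derivative of the piecewise affine function $X$ with $X(0)=0$ and $X(T_k)=m_kT_k$. The numbers $m_0,\dots,m_k$ determine $\hat\theta(T_k)$. Set $m_{k+1}=m_k-1/T_k$ if $\hat\theta(T_k)\ge m_k$, and $m_{k+1}=m_k+1/T_k$ otherwise.

The limit $\theta^*=\lim m_k$ lies on the side of $m_k$ opposite to $\hat\theta(T_k)$, and

$$\tfrac23\le T_k|\theta^*-m_k|\le\tfrac43.$$

The left inequality gives the lower bound. The right inequality gives $|X(t)-\theta^*t|\le4/3$ for all $t$, by interpolation. Hence $\bar f(\theta)=\theta^*-\theta$ and (A3) holds. The slopes $(4m_{k+1}-m_k)/3$ are bounded. ∎

*A self-tuning gain.* The exponent $\lambda^*$ is rarely known. Let $t_k=2^k-1$, $g_0=1$ and $a(0)=1$. Define a continuous gain by

$$\tfrac{d}{dt}\big(1/a(t)\big)=1/g_k\ \text{ on }(t_k,t_{k+1}),\qquad g_{k+1}=g_k+\mathbf 1\{\Delta_k>g_k\,a(t_k)\}, \tag{10}$$

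where $\Delta_k=\max_{t_k\le t\le t_{k+1}}\|\theta(t)-\theta(t_k)\|$.

**Theorem 4.4.** *Suppose that (A1)–(A4) hold and $\lambda^*>0$. With the gain (10), for every initial condition, $g_k$ is eventually constant and $\|\theta(t)-\theta^*\|=O(1/t)$.*

*Proof.* Since $1\le g_k\le k+1$, the realized gain satisfies (A5). Thus $\theta(t)\to\theta^*$.

Suppose that $g_k\to\infty$. Then $\frac d{dt}(1/a)\to0$, and Theorem 4.1(i) applies to the realized gain. It gives $\Delta_k=O(a(t_k))$. The indicator in (10) is then eventually zero, a contradiction.

Hence $g_k=g$ for all large $k$, so that $a(t)\sim g/t$ and eventually $\Delta_k\le g\,a(t_k)=O(2^{-k})$. For $t\in[t_k,t_{k+1}]$,

$$\|\theta(t)-\theta^*\|\le\Delta_k+\sum_{j\ge k}\Delta_j=O(2^{-k}).\qquad∎$$

*Discontinuous fields.* We now replace (A3) and (A4) by two bounds involving a positive function $b$. They are required for all $\theta$, all $\varrho\ge0$ and all $0\le s\le t$.

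- **(B1)** $\displaystyle\Big\|\int_s^t[f(\theta,\xi(r))-\bar f(\theta)]\,dr\Big\|\le b(t)(1+\|\theta\|)$.
- **(B2)** $\displaystyle\int_s^t\omega_r(\theta,\varrho)\,dr\le L\varrho\,(t-s)+b(t)(1+\|\theta\|+\varrho)$.

For the recursion (5) they are imposed on $\xi(t)=\xi_{\lfloor t\rfloor}$.

**Theorem 4.5.** *Suppose that (A1), (B1) and (B2) hold, that $b(t)/(1+t)$ decreases to zero, and that $b(t)/(1+t)^\beta$ is non-decreasing for some $\beta\in[0,1)$. Let $a(t)=g/(1+t)$ with $g\lambda^*>1-\beta$. There is $\bar\sigma<\infty$ such that every bounded solution of (2) or (5) satisfies*

$$\limsup_{t\to\infty}\frac{t}{b(t)}\,\|\theta(t)-\theta^*\|\le\bar\sigma .$$

*Under (A2), every solution is bounded.*

*Proof.* The linear interpolation of (5) solves the second equation in (7), with gain $a(\lfloor t\rfloor)$. In both cases $du/dt\ge g/(1+t)$. Thus $u(t)-u(n)\le1$ implies $1+t\le e^{1/g}(1+n)$, and hence $b(t)\le e^{1/g}b(n)$.

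Apply (6) to $f_r(x)-\bar f(x)$ and to $\omega_r(x,\varrho)-L\varrho$. This shows that $\varepsilon(t)=ge^{1/g}b(t)/(1+t)$ is an envelope, with $\zeta_n=\varepsilon(n)$. For $\kappa=(1-\beta)/g$, the function $\varepsilon e^{\kappa u}$ is non-decreasing. Lemma 4.2 completes the proof. ∎

For subgradient methods, (B2) need not be checked.

**Lemma 4.6.** *Suppose that for each $z$, $-f(\cdot,z)$ is a selection from the subdifferential of a finite convex function. Then (A1) and (B1) imply (B2), with $L$ and $b$ multiplied by $8d^2$.*

The proof is in Appendix C.

### C. Coupling and variance

From now on $a(t)=g/(1+t)$. Define the *offset* and the difference quotient by

$$y(t)=\frac{\theta(t)-\theta^*}{a(t)}-\xi^I(t),\qquad D_\sigma(v,z)=\frac{f(\theta^*+\sigma v,z)-f(\theta^*,z)}{\sigma}.$$

The following assumption concerns only the behavior at the root.

- **(A6)** (i) The signal $\xi^I$ is bounded.

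  (ii) The empirical distribution of $(\xi,\xi^I)$ on $[0,T]$ converges weakly to a probability measure $\pi$.

  (iii) For $\pi$-almost every $(z,w)$ and every $v$, the quotient $D_\sigma(v,z')$ has a limit $F(v,z)$ as $\sigma\downarrow0$ and $z'\to z$ in $\Xi$.

Parts (i) and (ii) hold for periodic $\xi$. Part (iii) holds if $\partial_\theta f$ exists and is continuous, or if $\Xi$ is finite and $f$ is directionally differentiable at $\theta^*$. Under (A4), define the Lipschitz vector field

$$H(y)=\int\Big[F(y+w,z)+\frac{y+w}{g}\Big]\,\pi(dz,dw), \tag{11}$$

and denote its flow by $\psi_v$.

**Theorem 4.7.** *Suppose that (A1), (A4) and (A6) hold, and that $g\lambda^*>1$.*

*(i) For every bounded solution of (2), the offset is bounded and $\frac d{dt}y(t)=O(1/t)$.*

*(ii) For all $R,T<\infty$,*

$$\lim_{s\to\infty}\sup\big\|y(t)-\psi_{u(t)-u(s)}(y(s))\big\|=0. \tag{12}$$

*The supremum is over all solutions with $\|y(s)\|\le R$ and all $t\ge s$ with $u(t)-u(s)\le T$.*

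*(iii) If $H$ has a globally asymptotically stable equilibrium $y^*$, then every bounded solution satisfies*

$$\theta(t)=\theta^*+a(t)[\xi^I(t)+y^*+o(1)].$$

Assumption (A3) is not needed here. When (A2) and (A3) do hold, all solutions are bounded.

The proof uses a consequence of (6). If $q$ is locally bounded with time average zero, then for each $T$,

$$\sup\Big\{\Big\|\int_s^taq\,dr\Big\|:0\le u(t)-u(s)\le T\Big\}\le a(s)\,o(s)\to0 . \tag{13}$$

It also uses the next lemma, proved in Appendix D.

**Lemma 4.8.** *Assume (A4) and (A6), with $\theta^*=0$. Let $s_n\to\infty$ and $t_n\ge s_n$, with $\ell_n=u(t_n)-u(s_n)$ bounded. Let $\sigma_n(\cdot)$ be positive measurable functions on $[s_n,t_n]$ tending uniformly to zero. Then, for $v\in\mathbb R^d$ and $c\in\{0,1\}$,*

$$\int_{s_n}^{t_n}a(r)D_{\sigma_n(r)}\big(v+c\,\xi^I(r),\xi(r)\big)\,dr-\ell_n\int F(v+cw,z)\,d\pi\to0 .$$

*Moreover, $\bar f(\sigma v)/\sigma\to\int F(v,z)\,d\pi$ as $\sigma\downarrow0$.*

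*Proof of Theorem 4.7.* We first show that a bounded solution converges. By (13), the left side of (8) tends to zero for each fixed $x$, uniformly in the admissible $t$. It is $2L$-Lipschitz in $x$, so the convergence is uniform on compact sets. The solution therefore has an envelope, and Lemma 4.2(ii) gives $x_n:=\theta(n)\to0$.

Next we improve the envelope. Put $\zeta_n=0$ if $x_n=0$, and otherwise

$$\zeta_n=\frac1{\|x_n\|}\ \sup_{0\le u(t)-u(n)\le1}\Big\|\int_n^ta(r)\big[f(x_n,\xi(r))-f(0,\xi(r))-\bar f(x_n)\big]dr\Big\| .$$

Consider a subsequence on which $x_n/\|x_n\|\to v$. Replacing $x_n$ by $\|x_n\|v$ changes $\zeta_n$ by $o(1)$, by (A4). Both parts of Lemma 4.8, with $c=0$ and $\sigma_n=\|x_n\|$, then show that $\zeta_n\to0$ on this subsequence. By compactness of the sphere, $\zeta_n\to0$.

The remaining term, $\int_n^taf(0,\xi)\,dr$, is bounded using (6). Hence $\varepsilon=(1+2\sup\|\xi^I\|)\,a$ is an envelope. Lemma 4.2(iii), with $\kappa=1/g$, shows that $y$ is bounded. Differentiation gives

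$$\tfrac d{dt}y=f(\theta,\xi)-f(0,\xi)+\frac\theta g=a\Big[D_a(y+\xi^I,\xi)+\frac{y+\xi^I}g\Big], \tag{14}$$

which completes the proof of (i).

For (ii), take any times $s_n\to\infty$ and any solutions with offsets satisfying $\|y_n(s_n)\|\le R$. Define $Y_n$ on $[0,T]$ by $Y_n(u(t)-u(s_n))=y_n(t)$. By (14) and Gronwall's inequality, these functions are uniformly bounded and uniformly Lipschitz. Let $Y$ be a uniform subsequential limit.

Integrate (14) over the times corresponding to $[v,v+\delta]$, replacing $y_n$ in the bracket by $Y(v)$. The replacement costs $O(\delta^2)+o(1)$. Lemma 4.8, with $c=1$ and $\sigma_n=a$, yields

$$Y(v+\delta)-Y(v)=\delta H(Y(v))+O(\delta^2).$$

Thus $Y(v)=\psi_v(Y(0))$. Since this holds for every subsequential limit, (12) follows.

Part (iii) follows from (i) and (ii), because $y^*$ attracts compact sets uniformly. ∎

If $F(v,z)=A(z)v$ is linear, then $H$ is affine, and (iii) holds with

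$$y^*=-(I+g\bar A)^{-1}\int(I+gA(z))\,w\,d\pi,\qquad \bar A=\int A(z)\,d\pi .$$

This is the constant-offset coupling of [3], now obtained from a bound on a single partial integral. For mixtures of sinusoids with arbitrary frequencies, that bound is also necessary.

**Corollary 4.9.** *Suppose that (A1) and (A4) hold, $g\lambda^*>1$, $f$ is continuous, and $\xi$ is almost periodic in the sense of Bohr. Suppose that (A6)(iii) holds for almost every $z$ under the limiting distribution of $\xi$. Then a bounded solution has error $O(1/t)$ if and only if $\xi^I$ is bounded.*

*Proof.* The function $f(0,\xi(\cdot))$ is almost periodic. By the Bohl–Bohr theorem, a bounded primitive of an almost periodic function is almost periodic [20]. So if $\xi^I$ is bounded, the pair $(\xi,\xi^I)$ is almost periodic and has a limiting distribution. Theorem 4.7 then applies.

Conversely, suppose that $\theta(t)=O(1/t)$. The first identity in (14) gives $\frac d{dt}y=O(1/t)$. Since $\xi^I=\theta/a-y$, there is $C$ with $\|\xi^I(t)-\xi^I(s)\|\le C$ for $1\le s\le t\le2s$. Given $T\ge1$, choose a $(1/T)$-almost period $s\ge T$ of $f(0,\xi(\cdot))$. Comparing the integrals over $[0,T]$ and $[s,s+T]$ gives $\|\xi^I(T)\|\le C+1$. ∎

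Equation (14) is itself a QSA equation. A second application of Lemma 4.2 therefore gives a rate of coupling.

**Proposition 4.10.** *Suppose that (A1)–(A4) hold and $g\lambda^*>1$. Suppose that $F$ is positively homogeneous and $L$-Lipschitz in $v$, and that for all $v$ and $z$,*

$$\|f(\theta^*+v,z)-f(\theta^*,z)-F(v,z)\|\le C\|v\|^2. \tag{15}$$

*Suppose that the field*

$$G_t(y)=F(y+\xi^I(t),\xi(t))+(y+\xi^I(t))/g \tag{16}$$

*satisfies (A3), and that its mean $H$ has a globally asymptotically stable equilibrium $y^*$ with stability exponent $\lambda_H$. Then $y(t)-y^*=O(t^{-\delta})$ for every $\delta\in(0,1]$ with $\delta<g\lambda_H$.*

*Proof.* Assumption (A3) and Theorem 4.1 show that $\xi^I$ and $y$ are bounded. By (14) and (15), $\frac d{dt}y=a[G_t(y)+q(t)]$ with $q(t)=O(a(t))$. Regard $G_t+q(t)$ as the time-varying field and $H$ as the mean field, with the origin moved to $y^*$. By (6), a multiple of $(1+t)^{-\delta}$ is an envelope. Apply Lemma 4.2(iii) with $\kappa=\delta/g$. ∎

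In the linear model of [2], $G_t(y)=(I+A)(y+\xi^I(t))$. Boundedness of the second integral of $\xi$ gives (A3) for $G_t$, with $y^*=0$. Thus (3) is recovered with the same exponent.

Without differentiability, the offset need not converge. The last theorem shows that its dynamics can be arbitrary. Here an *attractor* is a compact invariant set that uniformly attracts a compact neighborhood of itself.

**Theorem 4.11.** *Let $h:\mathbb R^n\to\mathbb R^n$ be Lipschitz with compact support. There is a model on $\mathbb R\times\mathbb R^n$ satisfying (A1)–(A6), with*

$$\xi(t)=(\cos t,\sin t),\qquad a(t)=1/(1+t),\qquad\bar f(\theta)=-2\theta,$$

*for which $H(0,x)=(0,-x+h(x))$. For every attractor $\Lambda$ of $\dot x=-x+h(x)$, the offset converges to $\{0\}\times\Lambda$ from a nonempty open set of initial conditions.*

*For a suitable $h$ with $n=2$, the asymptotic covariance*

$$\lim_{T\to\infty}\frac1T\int_0^T(1+t)^2\,\theta(t)\theta(t)^{\mathsf T}\,dt$$

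*fails to exist on a nonempty open set of initial conditions.*

Every Lipschitz field on a ball is the restriction of $-x+h(x)$ for some such $h$. The proof is in Appendix E.

## V. Conclusion

The rate $1/t$ for QSA does not depend on linearity or smoothness. For Lipschitz fields it is governed exactly by the stability exponent of the mean flow, and it can be attained without knowing that exponent. Smoothness does affect the leading error term: without it, the constant offset of the smooth theory is replaced by a dynamical system.

Three questions are not settled here:

1. Is there a coupling theorem for discontinuous fields? Theorem 4.5 gives only the rate.
2. Which algorithm has the best constant? Proposition 4.3 determines only the optimal order.
3. Can one gain adapt to both $\lambda^*$ and the function $b$ in (B1)?

## Appendix

### A. Proof of Lemma 4.2

*One block.* Let $n$ be a large integer with $\zeta_n\le1/4$. Let $t\ge n$ satisfy $\delta:=u(t)-u(n)\le\min\{1,1/(4L)\}$. Put

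$$x=\theta(n),\qquad E=\varepsilon(n)+\zeta_n\|x\|,\qquad \varrho=\max_{n\le r\le t}\|\theta(r)-x\|.$$

In both equations of (7), the field is evaluated within distance $\varrho$ of $x$ throughout $[n,t]$. Hence (8) and (9) give, for $t'\in[n,t]$,

$$\big\|\theta(t')-x-[u(t')-u(n)]\bar f(x)\big\|\le2E+(L\delta+\zeta_n)\varrho. \tag{17}$$

Since $\|\bar f(x)\|\le L\|x\|$ and $L\delta+\zeta_n\le1/2$, maximizing over $t'$ gives $\varrho\le2L\delta\|x\|+4E$. The right side of (17) is therefore at most $5E+2L^2\delta^2\|x\|$. Also,

$$\|\varphi_\delta(x)-x-\delta\bar f(x)\|\le(e^{L\delta}-1-L\delta)\|x\|\le L^2\delta^2\|x\|.$$

Together these bounds give

$$\|\theta(t)-\varphi_\delta(x)\|\le(3L^2\delta^2+5\zeta_n)\|x\|+5\varepsilon(n). \tag{18}$$

*One window.* Fix $T\ge1$ and $\eta\in(0,1)$. We claim that there is $C=C(L,T,\eta)$ such that, for all large integers $s$,

$$\|\theta(t)-\varphi_{u(t)-u(s)}(\theta(s))\|\le\eta\|\theta(s)\|+C\varepsilon(s),\qquad0\le u(t)-u(s)\le T. \tag{19}$$

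Let $m$ be the maximum of $\|\theta\|$ on this window, and fix a small $\delta>0$. Once $a(s)\le\delta/2$, the interval $[s,t]$ can be cut at integers into at most $N=2T/\delta+1$ blocks, each of $u$-length at most $\delta$. The map $\varphi_v$ is $e^{Lv}$-Lipschitz. Telescoping (18) thus bounds the left side of (19) by

$$e^{LT}\Big(3L^2\delta T+5N\sup_{n\ge s}\zeta_n\Big)m+C'\varepsilon(s),\qquad C'=5Ne^{LT}.$$

Choose $\delta$ small and then $s$ large, so that the coefficient of $m$ is at most $\eta e^{-LT}/2$. Maximizing over the window gives $m\le2e^{LT}\|\theta(s)\|+2C'\varepsilon(s)$. Substitution proves (19) with $C=2C'$.

*Part (i).* Let $s_0=0$, and let $s_{k+1}$ be the first integer with $u(s_{k+1})-u(s_k)\ge1$. These differences tend to one. Write $x_k=\theta(s_k)$. Since $\eta$ in (19) is arbitrary,

$$\|x_{k+1}-\varphi_1(x_k)\|=o(1)\,(1+\|x_k\|).$$

For large $k$, (A2) then gives $V(x_{k+1})\le V(x_k)$ if $\|x_k\|>c_0$. If $\|x_k\|\le c_0$, then $x_{k+1}$ lies in a fixed ball. So $V(x_k)$ is bounded. Assumption (A2) also implies $V(x)\ge\|x\|$ for $\|x\|>c_0$. Hence $x_k$ is bounded, and (19) bounds the intermediate values.

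*Part (ii).* Suppose that $\|\theta(t)\|\le R$ for all $t$. Global asymptotic stability is uniform on compact sets. Given $\eta$, choose $T$ such that $\|\varphi_v(x)\|\le\eta$ for $v\ge T$ and $\|x\|\le R$. For large $t$ there is an integer $s$ with $u(t)-u(s)\in[T,T+1]$. By (19), $\limsup\|\theta(t)\|\le\eta(1+R)$. Let $\eta\downarrow0$.

*Part (iii).* Choose $\lambda\in(\kappa,\lambda^*)$, with $M$ and $r_0$ as in (4). Choose $T\ge1$ so large that

$$Me^{-\lambda T}\le\eta:=\frac1{4K},\qquad K=e^{\kappa(T+1)}.$$

Use (19) on windows of length $T+1$. Take large integers $s_k$ with $u(s_{k+1})-u(s_k)\in[T,T+1]$. By (ii), we may assume $\|\theta(s_k)\|\le r_0$. On $[s_k,s_{k+1}]$ we have $\varepsilon(s_k)\le K\varepsilon(t)$. The ratios $\rho_k=\|\theta(s_k)\|/\varepsilon(s_k)$ therefore satisfy

$$\rho_{k+1}\le K(2\eta\rho_k+C)=\tfrac12\rho_k+KC.$$

Hence $\limsup\rho_k\le2KC$. For $t\in[s_k,s_{k+1}]$, (4) and (19) give $\|\theta(t)\|/\varepsilon(t)\le K[(M+1)\rho_k+C]$. ∎

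### B. Proof of Theorem 4.1(ii)

Put $\kappa=1/g\ge\lambda^*$, so that $e^{\kappa u(t)}=1+t$. We first construct a locally Lipschitz path $x(u)$ such that

$$x(u)\to0,\qquad \tfrac{d}{du}x-\bar f(x)=O(e^{-\kappa u}),\qquad Z(u):=e^{\kappa u}\|x(u)\|\ \text{ is unbounded}. \tag{20}$$

Call $\|\frac d{du}x-\bar f(x)\|$ the *defect*. The idea is to follow the mean flow at a slightly reduced speed.

*Case 1: some $x_0$ satisfies $\liminf_{v\to\infty}e^{\kappa v}\|\varphi_v(x_0)\|>0$.* Define

$$x(u)=\varphi_{\tau(u)}(x_0),\qquad\frac{d\tau}{du}=1-\frac1{2+Z(u)},\qquad\tau(0)=0 .$$

This is an ODE for $\tau$ with a bounded, locally Lipschitz right side. Since $\tau(u)\ge u/2$, we have $x(u)\to0$. The defect is $\|\bar f(x)\|/(2+Z)\le Le^{-\kappa u}$. If $Z$ were bounded, then $u-\tau(u)\to\infty$, and so

$$Z=e^{\kappa(u-\tau)}\,e^{\kappa\tau}\|\varphi_\tau(x_0)\|\to\infty.$$

This contradiction proves (20).

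*Case 2: $\liminf_{v\to\infty}e^{\kappa v}\|\varphi_v(x_0)\|=0$ for every $x_0$.* We claim that for all $T,r>0$ there is $p$ with

$$0<\|p\|\le r,\qquad e^{\kappa v}\|\varphi_v(p)\|>\tfrac12\|p\|\quad\text{for }0\le v\le T. \tag{21}$$

Suppose not. Then for some $T$ and $r$, each $p$ in this punctured ball has a time $v(p)\le T$ with

$$\|\varphi_{v(p)}(p)\|\le\tfrac12e^{-\kappa v(p)}\|p\|\le e^{-\lambda v(p)}\|p\|,\qquad\lambda=\kappa+\frac{\log2}T .$$

The bound $\|\varphi_v(p)\|\ge e^{-Lv}\|p\|$ gives $v(p)\ge(\log2)/L$. Iteration therefore covers all times, and yields (4) with this $\lambda$ and $M=e^{(L+\lambda)T}$. This contradicts $\lambda^*\le\kappa$, and proves (21).

The path now consists of excursions indexed by $k=2,3,\dots$, and rests at $0$ between them. For excursion $k$, take $p$ from (21) with $T=(k/\kappa)\log(2k)$. Define $u_k$ by $e^{-\kappa u_k}=\|p\|$. Take $p$ small enough that $u_k-1$ is positive and later than the end of any previous excursion. The excursion has four stages.

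1. Move linearly from $0$ to $p$ during $[u_k-1,u_k]$. The defect is at most $(1+L)e^{-\kappa u}$.
2. Set $x(u_k+v)=\varphi_{(1-1/k)v}(p)$ until $Z$ first equals $k$. This occurs by $v=T$, since (21) gives $Z(u_k+v)\ge\frac12e^{\kappa v/k}$. The defect is $\|\bar f(x)\|/k\le Le^{-\kappa u}$.
3. Follow the mean flow until $Z=1$. This occurs by the hypothesis of Case 2. The defect is zero.
4. Move linearly to $0$ in unit time. The defect is at most $(1+L)e^\kappa e^{-\kappa u}$.

In the first two stages $\|x\|\le k\|p\|$. By Lyapunov stability, taking $p$ small enough keeps the whole excursion within distance $1/k$ of the origin. This proves (20).

*Realization as a QSA trajectory.* Put

$$X(t)=x(u(t)),\qquad \vartheta(t)=X(t)+a(t)\sin(t)\,e_1,\qquad q(t)=\frac1{a(t)}\tfrac d{dt}\vartheta(t)-\bar f(\vartheta(t)).$$

By (20) and (A1), $q(t)=\cos(t)e_1+O(a(t))$ and $\frac d{dt}X=o(a(t))$. On $I_n=[2\pi n,2\pi(n+1))$ it follows that

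$$\int_{I_n}q\,dt=O(a(2\pi n)),\qquad\int_{I_n}\vartheta_1(t)\sin t\,dt=(\pi+o(1))\,a(2\pi n).$$

For large $n$, let $B_n\in\mathbb R^d$ be the first integral divided by the second. Put $B_n=0$ for the remaining $n$. This sequence is bounded. For $t\in I_n$, define

$$\xi^{(2)}(t)=B_n\sin t,\qquad \xi^{(1)}(t)=q(t)-\vartheta_1(t)\,\xi^{(2)}(t),$$

and set

$$f(\theta,z)=\bar f(\theta)+z^{(1)}+\theta_1z^{(2)}.$$

Both signals are bounded, and both integrate to zero on $I_n$ for all large $n$. So $f$ has mean $\bar f$ and satisfies (A3). It satisfies (A4), with a larger constant $L$, when $\Xi$ is a closed ball containing the range of $\xi$.

By construction $\vartheta$ solves (2). Finally, $(1+t)\|\vartheta(t)\|\ge Z(u(t))-g$, which is unbounded. ∎

### C. Proof of Lemma 4.6

Fix $\theta$, $z$ and $\varrho>0$. Subtracting an affine function from the loss gives a convex function $\ell(v)\ge0$ with $\ell(0)=0$ and subgradient $p(v)=f(\theta,z)-f(\theta+v,z)$.

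Let $R=2\sqrt d\,\varrho$. The ball of radius $2\varrho$ lies in the convex hull of the points $\pm Re_i$. For $\|v\|\le\varrho$, the subgradient inequality gives

$$\varrho\|p(v)\|\le\max_{\|v'\|\le2\varrho}\ell(v')\le\sum_{i}[\ell(Re_i)+\ell(-Re_i)]\le R\sum_i[p_i(Re_i)-p_i(-Re_i)].$$

We may therefore take

$$\omega_t(\theta,\varrho)=2\sqrt d\,\sum_{i=1}^d\big\langle f(\theta-Re_i,\xi(t))-f(\theta+Re_i,\xi(t)),\,e_i\big\rangle .$$

By (B1) and (A1), its integral over $[s,t]$ is at most $4d^{3/2}[LR(t-s)+b(t)(1+\|\theta\|+R)]$. This gives the stated constants. ∎

### D. Proof of Lemma 4.8

The difference quotients are uniformly bounded, by (A4) and (A6)(i). Passing to a subsequence, assume that $\ell_n\to\ell$. The case $\ell=0$ is immediate.

If $\ell>0$, give $r\in[s_n,t_n]$ the probability density $a(r)/\ell_n$. Apply (13) to bounded continuous functions of $(\xi,\xi^I)$, centered under $\pi$. It shows that the law of $(\sigma_n(r),\xi(r),\xi^I(r))$ converges weakly to $\delta_0\otimes\pi$.

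By Skorokhod's representation theorem, there are random triples $(\sigma_n',z_n,w_n)$ with these laws that converge almost surely to $(0,z,w)$. Since $D_\sigma(\cdot,z)$ is $L$-Lipschitz, (A6)(iii) gives

$$D_{\sigma_n'}(v+cw_n,z_n)\to F(v+cw,z)\quad\text{almost surely}.$$

Bounded convergence proves the first assertion.

For the second, let $\sigma_n\downarrow0$ be constants. The function $D_{\sigma_n}(v,\xi(\cdot))$ has time average $\bar f(\sigma_nv)/\sigma_n$. By (13), we can choose $s_n\ge n$ and $t_n$ with $\ell_n=1$ so that its weighted integral is within $1/n$ of this average. Now apply the first assertion with $c=0$. ∎

### E. Proof of Theorem 4.11

*The model.* Define $P(\sigma,x)=\sigma h(x/\sigma)$ for $\sigma>0$, and $P(\sigma,x)=0$ for $\sigma\le0$. This function is continuous and positively homogeneous. On $\{\sigma>0\}$ it is locally Lipschitz, with partial derivatives

$$\partial_xP=Dh(x/\sigma),\qquad\partial_\sigma P=h(x/\sigma)-Dh(x/\sigma)\,x/\sigma$$

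almost everywhere. These are bounded because $h$ has compact support. So $P$ is globally Lipschitz.

Let $c$ be odd and continuous, zero on $[-\frac12,\frac12]$, and normalized by $\int_0^\pi c(\sin t)\,dt=2\pi$. For $\theta=(\theta_0,\theta')\in\mathbb R\times\mathbb R^n$ and $z$ on the unit circle, set

$$f(\theta,z)=-2\theta+\Big(z_1,\ c(z_2)\,P\big(\theta_0/|z_2|,\theta'\big)\Big).$$

The last entry is taken to be zero when $|z_2|\le\frac12$. This field is continuous and satisfies (A4). The term added to $-2\theta$ is odd in $z$, so $\bar f(\theta)=-2\theta$. Hence (A1) and (A2) hold with $\lambda^*=2$, and periodicity gives (A3).

We have $\xi^I(t)=(\sin t,0)$. By homogeneity, (A6) holds with $F(v,z)=f(v,z)-f(0,z)$. Formula (11) gives

$$H(0,x)=\Big(0,\ -x+\frac1{2\pi}\int_0^\pi c(\sin t)P(1,x)\,dt\Big)=(0,-x+h(x)).$$

*Attraction.* Write $y=(y_0,x)$. Equation (14) gives $\frac d{dt}[(1+t)y_0]=-\sin t$. Thus $|y_0(s)|<1/(1+s)$ implies $|y_0(t)|\le3/(1+t)$ for all $t\ge s$. For these solutions, (12) and the Lipschitz continuity of $H$ show that $x$ tracks the flow $\phi_v$ of $-x+h(x)$, with the same uniformity as in (12).

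Let $N$ be a compact neighborhood of $\Lambda$ that is uniformly attracted to $\Lambda$. Choose $T$ with $\phi_T(N)\subset\operatorname{int}N$. Fix $s$ so large that all later tracking errors, from points of $N$ over windows of length $T$, are less than the distance from $\phi_T(N)$ to the complement of $N$.

If $|y_0(s)|<1/(1+s)$ and $x(s)\in\operatorname{int}N$, then $x$ returns to $N$ after every $T$ units of $u$-time. Tracking from these returns over longer fixed windows gives $\operatorname{dist}(x(t),\Lambda)\to0$. The map $\theta(0)\mapsto y(s)$ is a homeomorphism of $\mathbb R^{1+n}$, so these initial conditions form a nonempty open set.

*Covariance.* Identify $\mathbb R^2$ with $\mathbb C$, and choose $h$ so that $-x+h(x)=(1-|x|^2+i)x$ for $|x|\le2$. The unit circle is an attractor, on which the flow rotates at unit speed. For solutions attracted to it and each fixed $\eta\in(0,1)$, tracking gives

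$$x(t)=x(T)(t/T)^i+o(1)\qquad\text{uniformly for }\eta T\le t\le T,$$

as $T\to\infty$. Since $x$ is bounded, letting $\eta\downarrow0$ yields

$$\frac1T\int_0^Tx(t)^2\,dt=\frac{x(T)^2}{1+2i}+o(1).$$

The right side does not converge, because $|x(T)|\to1$ and $x(e^{\pi/2}T)^2=-x(T)^2+o(1)$. Since $x=(1+t)\theta'$, the real and imaginary parts of $x^2$ are linear combinations of entries of $(1+t)^2\theta\theta^{\mathsf T}$. The covariance therefore does not exist. ∎

## References

[1] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, 1951.

[2] A. Bernstein, Y. Chen, M. Colombino, E. Dall'Anese, P. Mehta and S. Meyn, "Optimal rate of convergence for quasi-stochastic approximation," arXiv:1903.07228, 2019.

[3] S. Chen, A. Devraj, A. Bernstein and S. Meyn, "Accelerating optimization and reinforcement learning with quasi-stochastic approximation," arXiv:2009.14431, 2020.

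[4] S. Meyn, *Control Systems and Reinforcement Learning*. Cambridge University Press, 2022.

[5] C. K. Lauand and S. Meyn, "Extremely fast convergence rates for extremum seeking control with Polyak-Ruppert averaging," arXiv:2206.00814, 2022.

[6] C. K. Lauand and S. Meyn, "Markovian foundations for quasi-stochastic approximation with applications to extremum seeking control," arXiv:2207.06371, 2022.

[7] S. Shirodkar and S. Meyn, "Quasi stochastic approximation," in *Proc. American Control Conference*, 2011.

[8] B. Lapeyre, G. Pagès and K. Sab, "Sequences with low discrepancy: generalisation and application to Robbins-Monro algorithm," *Statistics*, vol. 21, 1990.

[9] S. Laruelle and G. Pagès, "Stochastic approximation with averaging innovation applied to finance," *Monte Carlo Methods Appl.*, vol. 18, 2012.

[10] Y. Lu, S. Y. Meng and C. De Sa, "A general analysis of example-selection for stochastic gradient descent," in *Proc. ICLR*, 2022.

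[11] E. K. P. Chong, I.-J. Wang and S. R. Kulkarni, "Noise conditions for prespecified convergence rates of stochastic approximation algorithms," *IEEE Trans. Inform. Theory*, vol. 45, 1999.

[12] Y. Zhang, D. Huo, Y. Chen and Q. Xie, "Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA," arXiv:2404.06023, 2024.

[13] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

[14] D. Aeyels and J. Peuteman, "On exponential stability of nonlinear time-varying differential equations," *Automatica*, vol. 35, 1999.

[15] O. Perron, "Die Stabilitätsfrage bei Differentialgleichungen," *Math. Z.*, vol. 32, 1930.

[16] M. Benaïm and M. W. Hirsch, "Asymptotic pseudotrajectories and chain recurrent flows, with applications," *J. Dynam. Differential Equations*, vol. 8, 1996.

[17] H. Kesten, "Accelerated stochastic approximation," *Ann. Math. Statist.*, vol. 29, 1958.

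[18] J. C. Willems and C. I. Byrnes, "Global adaptive stabilization in the absence of information on the sign of the high frequency gain," in *Analysis and Optimization of Systems*. Springer, 1984.

[19] H. Niederreiter, *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM, 1992.

[20] A. M. Fink, *Almost Periodic Differential Equations*. Springer, 1974.
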